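# Reduced gradients for analytic hybrid systems with sliding modes: order 2s−1 in the mean without transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of reduced gradients obtained from discrete adjoint equations when a hybrid system with one switching surface is integrated by the $s$-stage Radau IIA scheme, with the sliding motion written as index 2 differential-algebraic equations (DAEs). For $s=3$ and a transversal transition, Pytlak and Suski proved order 2. We prove order $2s-1$ for every $s\ge2$ and dispense with transversality. We assume that the data are real analytic, satisfy Filippov's uniqueness condition and generate bounded trajectories, and that controls are piecewise constant on a fixed grid with values in a box. With a suitable rule for locating transitions, the gradient error is then $O(h^{2s-1})$ in the $L^1$ norm over the set of controls. It is also $O(h^{2s-1})$ at each control outside a fixed subanalytic set of positive codimension. At a control with nondegenerate transitions, smooth data suffice and the projected adjoint variables have the same order. Two examples show that the order is exact, that the gradients need not converge uniformly, and that sign tests at mesh points can reduce the order in the mean to at most 2.

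## 1. Introduction

The paper examines the reduced gradients used in the numerical procedure of Pytlak and Suski ([13], [14], [15]) for optimal control of hybrid systems. We ask how accurate these gradients are when nothing is assumed about the way a trajectory meets the switching surface.

Let $\Sigma=\{x\in\mathbb R^{n_x}:g(x)=0\}$ and put $g_1=g$, $g_2=-g$. The system is

$$x'=f^i(x,u(t))\quad\text{if } g_i(x)<0,\quad i=1,2,\qquad x(t_0)=x_0, \tag{1.1}$$

and its solutions are understood in the sense of Filippov. We fix breakpoints $t_0=T_0<\dots<T_N=t_f$ and a compact box $U\subset\mathbb R^{n_u}$ with nonempty interior. A control equals $u_n\in U$ on $(T_{n-1},T_n)$, so it is a point of $\mathcal U=U^N$. The letter $v$ stands for a single control value, and $i'=3-i$.

The function $\omega_i(x,v)=(g_i)_x(x)f^i(x,v)$ is the rate at which the field $f^i$ approaches $\Sigma$ from its own side. Our hypotheses are the following.

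**(H1)** The function $g$ and the cost $\phi$ are real analytic, and $f^i$ is real analytic on a neighborhood of $\{g_i\le0\}\times U$.

**(H2)** $\max\{\omega_1,\omega_2\}>0$ on $\Sigma\times U$.

**(H3)** There is an $R$ such that, for all $u\in\mathcal U$, the solution $x^u$ exists on $[t_0,t_f]$ and $|x^u(t)|\le R$.

Hypothesis (H2) is Filippov's condition for forward uniqueness ([5], §10). It implies $g_x\ne0$ on $\Sigma$. It allows either field to have a contact of any order with $\Sigma$, and it holds for both dry friction models of [15].

The sliding motion, which we call mode $0$, is described by the DAEs

$$x'=f^0(x,v)+g_x^T(x)z,\qquad 0=g(x),\qquad f^0=\frac{\omega_2f^1+\omega_1f^2}{\omega_1+\omega_2}. \tag{1.2}$$

We have $g_xf^0=0$ wherever $f^0$ is defined, so $z=0$ on exact solutions.

We want the gradient of $J(u)=\phi(x^u(t_f))$. The adjoint variable satisfies $\lambda_f'=-(f^i_x)^T\lambda_f$ in mode $i$, and

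$$\lambda_f'=-(f^0_x)^T\lambda_f-g_x^T\lambda_g,\qquad 0=g_x\lambda_f \tag{1.3}$$

in the sliding mode. At a transition from mode $i$ to sliding it jumps according to ([13])

$$\lambda_f^-=\lambda_f^+-\pi g_x^T,\qquad (\lambda_f^-)^Tf^i=(\lambda_f^+)^Tf^0. \tag{1.4}$$

In [15] it is shown that, for $s=3$, the discrete adjoint variables and reduced gradients converge with order at least 2. The step sizes there are equal or comparable, and $\omega_i$ is bounded away from zero at the transition.

For smooth ODEs the order of discrete adjoints is well understood ([7]). For discontinuous ones, differentiating a scheme that does not locate transitions can give errors which do not tend to zero ([18]). The closest work apart from [15] is the method of finite elements with switch detection ([11], [12]). It covers several surfaces and gives rates for states and sensitivities along a fixed trajectory, under nondegeneracy assumptions at the switching points. The recent consistency analysis of discrete adjoint jumps in [6] also assumes transversality. Results which need no such assumption show that formal derivatives are correct almost everywhere, for instance for flows of path differentiable Lipschitz fields ([1], [10]). They do not provide an order of discretization error.

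Transversality usually cannot hold uniformly on $\mathcal U$, because sliding arcs appear and disappear through grazing as the control varies. Under (H1)–(H3) we give a rule for locating transitions for which the discrete reduced gradient $G$ satisfies

$$|G-\nabla J(u)|\le\mathcal E_h(u)\ \text{ for almost all }u,\qquad \int_{\mathcal U}\mathcal E_h(u)\,du\le Ch^{2s-1}.$$

The bound holds on every mesh with steps at most $h$ that contains the breakpoints (Theorem 5.1). For $s=3$ the order is 5.

Section 2 introduces approximate trajectories and their adjoint equations. Section 3 relates them to the Radau IIA scheme and treats nondegenerate transitions. The rule for locating transitions is given in Section 4, and the main estimate is derived in Section 5. Section 6 contains the examples.

## 2. Calculating adjoint variables along approximate trajectories

In Sections 2 and 3 it is enough that the data are $C^\infty$. Constants $C$, constants in $O(\cdot)$ and smallness thresholds may depend on the data, on $s$ and on a bound $M$ for the number of arcs. Unless stated otherwise, they do not depend on the control or the mesh.

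Choose $\kappa>0$ so that $\max\{\omega_1,\omega_2\}\ge3\kappa$ for $x\in\Sigma$, $|x|\le R+3$, $v\in U$. We also take it so small that each $f^q$ is defined near the corresponding compact set

$$K^i=\{|x|\le R+3,\ v\in U,\ g_i\le\kappa\},\qquad K^0=\{|x|\le R+3,\ v\in U,\ g=0,\ \omega_1+\omega_2\ge\kappa\}.$$

Consider times $t_0\le t_1\le\dots\le t_L$ and continuous arcs $y_j:[t_{j-1},t_j]\to\mathbb R^{n_x}$ with $y_1(t_0)=x_0$. Arcs of zero length are allowed. Each arc has a mode $q_j\in\{0,1,2\}$ and a control index $n_j$, where $n_1=1$ and $[t_{j-1},t_j]\subset[T_{n_j-1},T_{n_j}]$. The sequence $(q_j,n_j)$ is the *type* of the curve. For $1\le j<L$ put

$$\xi_j=y_{j+1}(t_j),\qquad r_j=\xi_j-y_j(t_j).$$

The curve is *$\varepsilon$-admissible* for $u$ if:

- $|r_j|\le\varepsilon$ for all $j$;
- $g_i\le\varepsilon$ on arcs of mode $i\in\{1,2\}$;
- $g=0$ and $\omega_1,\omega_2\ge-\varepsilon$ on sliding arcs;
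- each transition is of one of the four kinds below.

| Transition | Requirement | Matrix $S_j$ |
|---|---|---|
| breakpoint | $n_{j+1}=n_j+1$, and $q_{j+1}=q_j$ or $q_j=0$ | $I$ |
| entry $i\to0$ | $\xi_j\in\Sigma$ | $P=I-\dfrac{(f^1-f^2)g_x}{\omega_1+\omega_2}$ |
| exit $0\to i$ | $\xi_j\in\Sigma$, $\ \lvert\omega_i\rvert\le\varepsilon$ | $I$ |
| crossing $i\to i'$ | $\xi_j\in\Sigma$, $\ \omega_{i'}\le\varepsilon$ | $I+\dfrac{(f^{i'}-f^i)(g_i)_x}{\omega_i}$ |

In the last three rows $n_{j+1}=n_j$, and all functions are evaluated at $(\xi_j,u_{n_j})$. We always take $0\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0\le\kappa/2$ small. Unless we say otherwise, $t_L=t_f$.

Both denominators in the table are at least $2\kappa$, so the matrices $S_j$ are bounded even at grazing. This feature of sliding systems is familiar from bifurcation theory ([3]). Direct calculation gives

$$g_xP=0,\qquad Pf^1=Pf^2=f^0. \tag{2.1}$$

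Hence $\lambda_f^-=P^T\lambda_f^+$ solves (1.4), and it is the only solution if $\omega_i\neq0$.

An *$\varepsilon$-chain* is an $\varepsilon$-admissible curve with $|y_j|\le R+2$ whose arcs solve $y_j'=f^{q_j}(y_j,u_{n_j})$ exactly. Its adjoint $\mu$ and its gradient $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ are defined by

$$\mu(t_f)=\phi_x^T(y_L(t_f)),\quad \mu'=-(f^{q}_x)^T\mu,\quad \mu_j^-=S_j^T\mu_j^+,\quad \Gamma_n=\int_{T_{n-1}}^{T_n}(f^q_v)^T\mu\,dt. \tag{2.2}$$

Here $q$ is the current mode, and $\mu_j^\mp$ are the values before and after transition $j$.

Let $Q=I-g_x^Tg_x/|g_x|^2$ in the sliding mode and $Q=I$ in the other modes. Differentiating $g_xf^0=0$ shows that $g_xf^0_v=0$, and that $g_x^T$ solves the differential equation in (2.2) on a sliding arc. Therefore $\lambda_f=Q\mu$ solves (1.3). Since $P^Tg_x^T=0$, replacing $\mu$ by $Q\mu$ affects neither $\Gamma$ nor the adjoint before the entry. Thus $Q\mu$ is the adjoint variable of Section 1, with the sign fixed by (2.2).

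We first show that $\Gamma$ obeys an approximate chain rule.

**Lemma 2.1.** *Let $\theta\mapsto(u,t_j,\xi_j)$ be a $C^1$ family of $\varepsilon$-chains of one type with at most $M$ arcs. With a dot denoting $d/d\theta$,*

$$\Big|\frac d{d\theta}\phi(y_L(t_f))-\Gamma^T\dot u\Big|\le C\sum_{j<L}\big(|\dot r_j|+\varepsilon|\dot t_j|\big). \tag{2.3}$$

*Proof.* Continue each arc slightly past its ends as a solution of its equation, and let $\delta=\partial y_j/\partial\theta$ at fixed $t$. On arc $j$ we have $(\mu^T\delta)'=\mu^Tf_v^{q_j}\dot u_{n_j}$. Summation over the arcs gives

$$\frac d{d\theta}\phi(y_L(t_f))-\Gamma^T\dot u=\sum_{j<L}(\mu_j^+)^T(\delta_j^+-S_j\delta_j^-),$$

and $\mu$ is bounded. At a breakpoint $\dot t_j=0$, so $\delta_j^+-S_j\delta_j^-=\dot r_j$.

At any other transition let $f^-$ and $f^+$ be the old and new fields at $\xi_j$. We differentiate $\xi_j=y_{j+1}(t_j)$ and $\xi_j-r_j=y_j(t_j)$ and use $|r_j|\le\varepsilon$ to obtain

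$$\delta_j^+-S_j\delta_j^-=(I-S_j)\dot\xi_j+(S_jf^--f^+)\dot t_j+S_j\dot r_j+O(\varepsilon|\dot t_j|).$$

The first term vanishes because $g_x\dot\xi_j=0$. At an entry or a crossing $S_jf^-=f^+$. At an exit $f^--f^+=f^0-f^i=O(|\omega_i|)=O(\varepsilon)$. ∎

Near grazing the derivatives $\dot t_j$ are unbounded, so the factor $\varepsilon$ in front of them will be essential. Next we compare a chain with the exact trajectory, which may have a different type.

**Lemma 2.2.** *An $\varepsilon$-chain $y$ with at most $M$ arcs, defined up to any time $t_L\le t_f$, satisfies $|y(t)-x^u(t)|\le C\varepsilon$.*

*Proof.* Put $d=f^1-f^2$, so that $g_xd=\omega_1+\omega_2$. By (H2), at every point of $\Sigma\times U$ either $\omega_1\omega_2<0$ or $g_xd>0$. By compactness there are $\rho,\gamma>0$ such that, for each $v\in U$, every ball $B$ of radius $\rho$ centered in $\{|x|\le R\}$ has one of three properties:

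1. $|g|\ge\gamma$ on $B$;
2. $g_xf^1$ and $g_xf^2$ have the same sign and modulus at least $\gamma$ on $B$;
3. $g_x(\bar x)\,d(\tilde x,v)\ge\gamma$ for all $\bar x,\tilde x\in B$.

In cases 2 and 3 both fields are defined on $B$, with uniformly bounded derivatives.

Write $x=x^u$ and $e=y-x$. Divide the control intervals into a fixed number of short windows. For a window starting at $a$ put $e_0=|e(a)|+\varepsilon$. If $e_0$ is small, both curves remain in the ball $B$ centered at $x(a)$. By induction over the windows it suffices to prove $|e|\le Ce_0$ on one of them. The jumps of $y$ have total size at most $M\varepsilon$.

In case 1 both curves follow the same field, and Gronwall's inequality applies.

In case 2 suppose, by symmetry, that the common sign is negative. There is no sliding, and apart from the jumps $g(x)$ and $g(y)$ decrease at a rate of at least $\gamma$. As long as both exceed $\varepsilon$, both curves follow $f^2$, so $|e|\le Ce_0$. When this first fails, both values are at most $Ce_0$. After a further time $O(e_0)$, during which $e$ changes by $O(e_0)$, they stay below $-\varepsilon$. From then on both curves follow $f^1$, and the bound follows.

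In case 3 we can write

$$x'=f^1(x)-\alpha\,d(x),\qquad y'=f^1(y)-\beta\,d(y)+O(\varepsilon),\qquad\alpha,\beta\in[0,1].$$

Here $\beta=0$ in mode 1 and $\beta=1$ in mode 2. In the sliding mode $\beta$ is the point of $[0,1]$ nearest to $\omega_1/(\omega_1+\omega_2)$. Let $\sigma(t)=\int_a^t(\beta-\alpha)$ and $\tilde e=e+\sigma d(x)$. Between jumps,

$$|\tilde e'|\le C(|\tilde e|+|\sigma|+\varepsilon),\qquad g(y)-g(x)=\bar g_x\tilde e-\sigma\,\bar g_xd(x),$$

where $\bar g_x$ is the mean of $g_x$ on the segment from $x$ to $y$. In particular $\bar g_xd(x)\ge\gamma$.

If $\sigma'>0$, then $\beta>0$ and $\alpha<1$. Thus $g(y)\ge-\varepsilon$ and $g(x)\le0$, which gives $\sigma\le C(\varepsilon+|\tilde e|)$. In the same way $\sigma'<0$ gives $\sigma\ge-C(\varepsilon+|\tilde e|)$. Consequently $|\sigma(t)|\le C(\varepsilon+\sup_{[a,t]}|\tilde e|)$, and Gronwall's inequality yields $|\tilde e|+|\sigma|\le Ce_0$. ∎

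## 3. Numerical calculation of adjoint variables and gradients

Let $(a_{lm},b_l,c_l)$ be the Radau IIA coefficients with $s\ge2$, and put $p=2s-1$. In terms of the scaled algebraic stages $\zeta_l=\tau z_l$, a step of length $\tau$ for (1.2) reads

$$X_l=x+\sum_{m=1}^sa_{lm}\big(\tau f^0(X_m,v)+g_x^T(X_m)\zeta_m\big),\qquad g(X_l)=0,\qquad l=1,\dots,s. \tag{3.1}$$

Its result is $\Phi^0(\tau,x,v)=X_s$. We write $\Phi^1,\Phi^2$ for the steps in the ODE modes and $\Psi^q$ for the exact flow of $f^q$. The superscript is omitted when the mode is clear.

We use the classical local error estimates ([8]; [9], Section VII.4). For a consistent initial value, which here means $x\in\Sigma$,

$$X_l-\Psi(c_l\tau,x,v)=O(\tau^{s+1}),\qquad z_l=O(\tau^s),\qquad\Phi-\Psi=O(\tau^{p+1}). \tag{3.2}$$

The last estimate also holds in the ODE modes.

**Lemma 3.1.** *The map $\Phi^q$ is smooth on a neighborhood of $\{0\}\times K^q$. For $(x,v)\in K^q$, $Q=Q(x)$ and small $\tau$,*

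$$\Phi_x=Q+O(\tau),\qquad\Phi_v=O(\tau),\qquad\Phi_\tau=f^q(\Phi,v)+O(\tau^p), \tag{3.3}$$

$$(\Phi_x-\Psi_x)Q=O(\tau^{p+1}),\qquad\Phi_v-\Psi_v=O(\tau^{p+1}), \tag{3.4}$$

$$\Phi_x(I-Q)=O(\tau^s). \tag{3.5}$$

*Proof.* We treat the sliding mode. The ODE modes are handled in the same way, without the constraint.

For $\tau=0$ and $x\in\Sigma$, system (3.1) has the solution $X_l=x$, $\zeta_l=0$. Its linearization there is

$$\delta X_l=\delta x+g_x^T\sum_ma_{lm}\delta\zeta_m,\qquad g_x\delta X_l=0.$$

Since $(a_{lm})$ is invertible, this system is uniquely solvable, and $\delta X_l=Q\delta x$. The implicit function theorem shows that $X_l$ and $\zeta_l$ are smooth in $(\tau,x,v)$, and gives the first two relations in (3.3).

By (3.2) and Taylor's formula in $\tau$, the restriction of $\Phi-\Psi$ to $x\in\Sigma$ is $\tau^{p+1}$ times a smooth function. Differentiating it in $\tau$, along $\Sigma$ and in $v$ gives the rest of (3.3) and (3.4).

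To prove (3.5), let $\delta X_l,\delta\zeta_l$ be the derivatives of the stages in the direction $\delta x=g_x^T(x)$. They are bounded. Let $\chi$ be the polynomial of degree at most $s$ with $\chi(0)=g_x^T(x)$ and $\chi(c_l\tau)=\delta X_l$. On $[0,\tau]$, $\chi$ and all its derivatives are $O(\tau^{-s})$. Radau IIA is a collocation scheme, so

$$\chi'(c_l\tau)=\big(f^0_x(X_l,v)+z_lg_{xx}(X_l)\big)\delta X_l+\tau^{-1}g_x^T(X_l)\delta\zeta_l,\qquad g_x(X_l)\delta X_l=0.$$

Let $\lambda_f$ solve (1.3) along $\Psi(\cdot,x,v)$, where $\lambda_f(\tau)$ is any tangent vector of norm at most one. The last display, (1.3) and (3.2) give $(\lambda_f^T\chi)'=O(\tau^s)$ at the nodes $c_l\tau$. The error of Radau quadrature for $\int_0^\tau(\lambda_f^T\chi)'$ is at most $C\tau^{2s}\max|(\lambda_f^T\chi)^{(2s)}|=O(\tau^s)$. Since $\lambda_f(0)^T\chi(0)=0$, we get $\lambda_f(\tau)^T\chi(\tau)=O(\tau^s)$. Also $g_x(\Psi(\tau,x,v))\chi(\tau)=O(\tau^{s+1})$. Thus $\Phi_xg_x^T=\chi(\tau)=O(\tau^s)$. ∎

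An *$\varepsilon$-run* is an $\varepsilon$-admissible curve $x_h$ with $|x_h|\le R+1$, with $r_j=0$ at breakpoints and exits, and whose arcs consist of Radau IIA steps:

$$x_h(t)=\Phi^{q_j}(t-t(k),x(k),u_{n_j}),\qquad t(k)\le t\le t(k+1)=t(k)+h(k).$$

Here $x(k)=x_h(t(k))$ and $0<h(k)\le h$. Ratios of step sizes are not restricted.

The discrete adjoint starts from $\phi_x^T(x_h(t_f))$. It and the discrete reduced gradient are given by

$$\lambda(k)=\Phi_x^T\lambda(k+1),\qquad\lambda_j^-=S_j^T\lambda_j^+,\qquad G_n=\sum_{\text{steps in }[T_{n-1},T_n]}\Phi_v^T\lambda(k+1), \tag{3.6}$$

with derivatives taken at $(h(k),x(k),u_n)$. Implicit differentiation of the step equations shows that the first and third formulas are the discrete adjoint equations and reduced gradients of [14], [15], where they are written in Radau IA form.

**Lemma 3.2.** *Let $h^p\le\varepsilon$, with $\varepsilon$ small, and consider an $\varepsilon$-run with at most $M$ arcs. The exact arcs with the same type, times $t_j$ and starting points form a $C\varepsilon$-chain $y$, and $x_h-y=O(h^p)$. This also holds for $t_L<t_f$. If $t_L=t_f$, then on each arc*

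$$Q(x(k))\lambda(k)-Q(y(t(k)))\mu(t(k))=O(h^p),\qquad\text{and}\qquad G-\Gamma=O(h^p). \tag{3.7}$$

*Proof.* Summing the local errors (3.2) along the exact flow gives $x_h-y=O(h^p)$ on each arc. Exact sliding arcs stay in $\Sigma$, so $y$ is a $C\varepsilon$-chain.

Define $\nu$ by $\nu(k)=\Psi_x(h(k),x(k),u_n)^T\nu(k+1)$, with the terminal value and jump matrices of $\lambda$. The matrix $\Psi_x-I$ is $\tau$ times a smooth function. Hence the step matrices of $\nu$ and $\mu$ differ by $O(h(k)h^p)$, and $\nu(k)-\mu(t(k))=O(h^p)$.

Put $e(k)=Q(x(k))(\lambda(k)-\nu(k))$. In the sliding mode $g\circ\Phi=0$. Thus in every mode $Q(x(k+1))\Phi_x=\Phi_x$ and $Q(x(k+1))\Phi_v=\Phi_v$. By (3.3) and (3.4),

$$e(k)=(\Phi_xQ)^Te(k+1)+O(h(k)^{p+1}),\qquad\|\Phi_xQ\|\le1+Ch(k).$$

At each transition $|e^-|\le C|e^+|$. This is clear if the new mode is 1 or 2. At an entry it follows from $P^T=P^TQ$, a consequence of (2.1). At a breakpoint between sliding arcs $e^-=e^+$. The terminal value of $e$ is zero, so $e=O(h^p)$. This proves the first estimate in (3.7).

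Finally,

$$\Phi_v^T\lambda(k+1)=\Phi_v^T\big(\nu(k+1)+e(k+1)\big)=\Psi_v(h(k),y(t(k)),u_n)^T\mu(t(k+1))+O(h(k)h^p).$$

By variation of constants, the leading term is the integral of $(f^q_v)^T\mu$ over the step. Summation gives the second estimate. ∎

We can now treat nondegenerate transitions, which include the scenario of [15]. Call $u$ *regular* if $x^u$ is a $0$-chain whose arcs have positive length and satisfy two conditions:

- On an arc of mode $i\in\{1,2\}$ we have $g_i<0$, with two possible exceptions. The right end may be an entry or a crossing, and then $\omega_i>0$ there. The left end may lie in $\Sigma$ if it is an exit or if $\omega_i<0$ there.
- On a sliding arc $\omega_1,\omega_2>0$, except that at an exit to mode $i$ we have $\omega_i=0$ and $(\omega_i)_xf^0<0$.

In the next statement each computed arc is compared with the corresponding exact arc and its adjoint, continued smoothly past its ends.

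**Theorem 3.3.** *Let the data be $C^\infty$ and satisfy (H2), (H3), and let $u$ be regular. There are $\delta_0,\varepsilon_0,C>0$, depending on $u$, with the following property. Let $h^p\le\varepsilon\le\varepsilon_0$, and take an $\varepsilon$-run of the same type as $x^u$ whose transition times are within $\delta_0$ of the exact ones. Then its states and transition times have errors at most $C\varepsilon$, and*

$$|Q(x(k))\lambda(k)-\lambda_f(t(k))|+|G-\nabla J(u)|\le C\varepsilon.$$

*At the left node of each sliding step, $|\lambda(k)-\lambda_f(t(k))|\le C(\varepsilon+h(k)^s)$.*

*Proof.* By Lemma 3.2 we may compare the associated chain with $x^u$. Suppose that the starting time and point of arc $j$ have errors $O(\varepsilon)$. Then the whole arc has error $O(\varepsilon)$. If it ends at a breakpoint or at $t_f$, then $t_j$ is exact. Otherwise evaluate $g$ (for an entry or a crossing) or $\omega_i$ (for an exit) along the continued exact arc. This function is $O(\varepsilon)$ at $t_j$ and has a simple zero at the exact transition time. So $t_j$, and then $\xi_j$, have errors $O(\varepsilon)$. By induction this holds for all $j$. For a fixed type, $\mu$ and $\Gamma$ depend smoothly on $(t_j,\xi_j)$, so their errors are also $O(\varepsilon)$.

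The same simple zeros and the implicit function theorem give, for nearby controls, $0$-chains of the same type that depend smoothly on the control. Indeed, the strict inequalities persist, and just after an exit $g_i<0$ because $g_i'=0$ and $g_i''=(\omega_i)_xf^0<0$ at the exit. Lemmas 2.1 and 2.2 with $\varepsilon=0$ show that $\Gamma=\nabla J(u)$ for the exact chain. The last claim follows from (3.5). ∎

Differentiation of the constraint in (1.3) gives $\lambda_g=(g_{xx}f^0-f^0_xg_x^T)^T\lambda_f/|g_x|^2$. Evaluating this at $x(k)$ and $Q\lambda(k)$ recovers $\lambda_g$ with error $O(\varepsilon)$ as well.

**Remark 3.4.** The computations in [15] determine $\pi$ at a transversal entry $1\to0$, at node $k$, from $(\lambda^-)^T\Phi^1_\tau=\lambda(k+1)^T\Phi^0_\tau$. The two derivatives belong to the steps adjacent to the transition. Convergence of this rule is shown there without a rate. By Lemma 3.1, $\Phi^1_\tau=f^1(\xi_j)+O(\varepsilon)$ and $\Phi^0_\tau=\Phi^0_xf^0(\xi_j)+O(h^p)$. The rule is therefore (1.4) up to $O(\varepsilon)$, and it gives $\lambda^-=P^T\lambda^++O(\varepsilon)$.

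## 4. Locating transition times

Without transversality two difficulties arise. A short sliding arc may lie between two mesh points, and integration errors may cause many spurious transitions near a tangency. We handle the first by finding roots of polynomial interpolants, as in [16]. We handle the second by a hysteresis of width $\eta=h^p$ in the functions $\omega_i$.

Take any finite mesh that contains the breakpoints and has steps at most $h$. For $x\in\Sigma$ let $q(x,v)=i$ if $\omega_i(x,v)\le-\eta$, and let $q(x,v)=0$ if there is no such $i$. By (H2) this is unambiguous. Stage equations, polynomial equations and projections are taken to be solved exactly.

**Algorithm.**

1. Start at $(t_0,x_0)$, in mode $i$ if $g_i(x_0)<0$ and in mode $q(x_0,u_1)$ if $x_0\in\Sigma$.

2. Stop if $t=t_f$. If $t$ is the end of the current control interval, pass to the next control value $v$. If the mode is $0$ at this breakpoint, replace it by $q(x,v)$.

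3. Let $H>0$ be the distance to the next mesh point. For $\psi\in\{g_i,\omega_i\}$ in mode $i$, and for $\psi\in\{\omega_1,\omega_2\}$ in mode $0$, form the polynomial $\hat\psi$ of degree at most $p$ that interpolates $\tau\mapsto\psi(\Phi(\tau,x,v),v)$ at $\tau=0,H/p,\dots,H$. Find the smallest $\tau\in[0,H]$ such that
$$\hat g_i(\tau)\ge0\ \text{ and }\ \hat\omega_i(\tau)\ge\eta\quad\text{(mode }i),\qquad\min\{\hat\omega_1(\tau),\hat\omega_2(\tau)\}\le-\eta\quad\text{(mode }0). \tag{4.1}$$
If there is none, make a step of length $H$ and go to Step 2.

4. Make a step of length $\tau$. In mode $0$, exit to the mode $i$ with $\hat\omega_i(\tau)\le-\eta$. In mode $i$, move the state to the nearest point of $\Sigma$, then cross to mode $i'$ if $\omega_{i'}\le-\eta$ there, and enter mode $0$ otherwise. Go to Step 2.

Each pass costs at most $p+1$ Radau IIA steps. The gradient is then computed from (3.6).

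The number of transitions will be controlled by the next lemma. Combining the Noetherian property with a bound on the zeros of a linear system is an idea of Sussmann ([19], [20]; see also [17]). We need a version in which the switching times are arbitrary.

**Lemma 4.1.** *Under (H1) there are $\ell_0>0$ and $D$ with the following property. Let $(x^*,v)\in K^0$ and $\omega_i(x^*,v)\ne0$. Let $y$ be a continuous curve that starts at $x^*$ and consists of finitely many arcs of $f^i(\cdot,v)$ and $f^0(\cdot,v)$, of total duration at most $\ell_0$. Then $\omega_i(y(t),v)$ has fewer than $D$ zeros.*

*Proof.* By compactness it suffices to work near one point of $K^0$. Put $w_0=\omega_i$ and $w_{k+1}=(w_k)_xf^i$. The ring of analytic germs in $(x,v)$ is Noetherian, so $w_D=\sum_{k<D}\alpha_kw_k$ near this point, for some $D\ge1$ and analytic $\alpha_k$.

The difference $f^0-f^i$ is $w_0$ times an analytic field. Hence $W=(w_0,\dots,w_{D-1})^T$, evaluated along $y$, satisfies $W'=A(t)W$. The matrix $A$ is piecewise continuous and uniformly bounded. It has ones on the superdiagonal and zeros above it.

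For small $\ell_0$ the fundamental matrix stays close to $I$. It therefore factors as $Y_-Y_+$, where $Y_-$ is unit lower triangular and $Y_+$ is invertible and upper triangular. The vector $Z=Y_-^{-1}W$ satisfies $Z_0=W_0$ and $Z'=BZ$, with

$$B=Y_+'Y_+^{-1}=Y_-^{-1}AY_--Y_-^{-1}Y_-'.$$

The first expression is upper triangular. The second has ones on the superdiagonal and zeros above it. Thus $Z_k'=B_{kk}Z_k+Z_{k+1}$, where $Z_D=0$.

An integrating factor shows that $Z_{k+1}$ has a zero strictly between any two zeros of $Z_k$. The last component that is not identically zero solves a homogeneous scalar equation, so it has no zeros. Therefore $Z_0$ has at most $D-1$ zeros. ∎

**Proposition 4.2.** *Under (H1)–(H3) there are $h_0$, $M_0$ and $C$ such that, for $h\le h_0$, every $u\in\mathcal U$ and every mesh, the Algorithm terminates with a $Ch^p$-run of at most $M_0$ arcs. Moreover $\sup_t|x_h(t)-x^u(t)|\le Ch^p$.*

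*Proof.* We first consider an initial part of the computation on which $|x_h|\le R+1$. The constants in the next two parts of the proof do not depend on the number of arcs.

*Admissibility.* By Lemma 3.1 the interpolated functions have uniformly bounded derivatives. Hence

$$|\hat\psi(\tau)-\psi(\Phi(\tau,x,v),v)|\le C\tau\eta, \tag{4.2}$$

and the error of $\hat\psi'$ is $O(\eta)$. With (3.3) this gives $\hat g_i'=\hat\omega_i+O(\eta)$ in mode $i$.

Let $t^\circ$ be the time at which the current mode $i$ began, so that $g_i\le0$ at $t^\circ$. The polynomials $\hat g_i$ join continuously at mesh points, including breakpoints. Until (4.1) is met, $\hat g_i\ge0$ implies $\hat\omega_i<\eta$, and so $\hat g_i'\le C\eta$. Thus both $\hat g_i$ and $g_i(x_h)$ are at most $C\eta(t-t^\circ)$. When (4.1) is met we also have $\hat g_i\ge0$. Since $g_x\ne0$ on $\Sigma$, the projection in Step 4 satisfies

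$$|r_j|\le C\eta\,(t_j-t^\circ). \tag{4.3}$$

For small $h$, (4.1) and (4.2) also show that

$$\omega_i\ge\eta/2\ \text{ on leaving mode } i,\qquad\omega_i\le-\eta/2\ \text{ at an exit or crossing into mode } i, \tag{4.4}$$

where the first value is taken before the projection.

By (4.3), (4.4) and the rules for choosing the mode, $\omega_1,\omega_2\ge-C\eta$ at the start of every sliding arc. By (4.1) and (4.2) this remains true on the whole arc. In particular $|\omega_i|\le C\eta$ at an exit to mode $i$. The computed curve is therefore a $C\eta$-run.

*Number of transitions.* Fix a control interval. Call exits and crossings *departures*. Of two consecutive transitions made in Step 4 in this interval, at least one is a departure.

Consider a departure into mode $i$ at $(t^*,x^*)$, and follow the computation from there within the control interval for a time of at most $\ell\le\ell_0$. By (4.3) the later projections in this window have total size at most $C\eta\ell$. So the state stays within $C\ell$ of $x^*$. By (4.4) we have $\omega_i(x^*,v)<0$, and hence $\omega_{i'}(x^*,v)\ge3\kappa$. For small $\ell$ only the modes $i$ and $0$ can occur in the window.

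If the window contains another transition, (4.4) gives $\omega_i(x^*,v)\ge-C\ell$. Thus $(x^*,v)\in K^0$ for small $\ell$. Let $y$ be the continuous curve from $x^*$ that follows $f^i$ and $f^0$ exactly, switching at the computed times and making no projections. The local errors and projections add up to at most $C\eta\ell$, so Gronwall's inequality gives

$$|\omega_i(x_h,v)-\omega_i(y,v)|\le C\eta\ell.$$

Fix $\ell$, independently of $h$, so that also $C\ell<1/2$. By (4.4), $\omega_i(y,v)$ then has opposite signs at consecutive transitions. By Lemma 4.1 the window contains at most $D$ transitions.

It follows that any part of a control interval of length at most $\ell$ contains at most $D+1$ transitions made in Step 4. This bounds the number of arcs by a constant $M_0$.

*Conclusion.* Lemmas 3.2 and 2.2 now give $|x_h-x^u|\le C\eta$ on the part computed so far. For small $h$ this part lies in $\{|x|\le R+1/2\}$, and the next pass moves the state by $O(h)$. By induction the bound $|x_h|\le R+1$ is never violated. Each pass reaches a mesh point or makes a transition, so the Algorithm terminates. ∎

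**Remark 4.3.** At a regular control with $C^\infty$ data, the Algorithm produces for small $h$ a run to which Theorem 3.3 applies with $\varepsilon=Ch^p$. The proof of admissibility did not use analyticity, so only the type and the times need checking.

Suppose an arc starts in the correct mode with errors $O(\eta)$. The strict inequalities in the definition of regularity exclude (4.1) away from its right end, except possibly just after an exit. There $\omega_i(x_h)\le-\eta/2$ at first and then decreases by (3.3), so (4.1) fails as well. If the exact arc ends at a breakpoint or at $t_f$, the strict inequalities hold up to that end. Otherwise the simple zero of $g$ or $\omega_i$ makes (4.1) hold within $O(\eta)$ of the exact time. The strict signs then select the correct next mode, and induction completes the argument.

## 5. Estimating gradient errors without transversality

By Lemma 3.2 it remains to compare $\nabla J$ with the gradients of $\varepsilon$-chains. At a given control the difference can be of order one. We will select a worst chain for each control and integrate (2.3) along coordinate lines.

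Analyticity ensures that the selected quantities have a bounded number of monotone pieces, so their variation is bounded by a multiple of their size. This principle is standard in tame geometry ([21]). Definable selections along curves are used in [2] to prove exact chain rules for adjoint formulas.

We call a set or function *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts ([4]).

- **(O1)** Semialgebraic sets are definable, and so are restrictions of analytic functions to compact boxes inside their domains. Any set described from definable sets by a first-order formula is definable.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Consider finitely many definable functions of one real variable and of parameters. For each parameter value, their common domain is a disjoint union of finitely many points and of open intervals on which all the functions are $C^1$ and monotone. The number of pieces is bounded independently of the parameters.
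- **(O4)** A definable function on a box is $C^1$ outside a closed definable subset of lower dimension. The closure of a definable null set has lower dimension than the ambient space and is null.

Assume (H1)–(H3) and fix $M\ge M_0$. Let $\mathcal Y(u,\varepsilon)$ be the set of $\varepsilon$-chains for $u$ with at most $M$ arcs. A chain is specified by one of finitely many types and by the data $(t_j,\xi_j)$. All the conditions on these data are closed, so the set

$$\mathcal Y=\{(u,\varepsilon,y):u\in\mathcal U,\ 0\le\varepsilon\le\varepsilon_0,\ y\in\mathcal Y(u,\varepsilon)\}$$

is compact. Letting $h\to0$ in Proposition 4.2 and Lemma 3.2 shows that $\mathcal Y(u,0)$ is nonempty for every $u$. By Lemma 2.2 each of its elements traces $x^u$.

The set $\mathcal Y$ is also definable. Indeed, for some $\tau_*>0$ the flow $\Psi^q$ is analytic near the compact definable set $[0,\tau_*]\times K^q$, so it and its derivatives are definable on that set. Fix an integer $m_*\ge(t_f-t_0)/\tau_*$. An arc of mode $q$ stays in $K^q$, and its point after time $\tau$ is obtained by applying $\Psi^q(\tau/m_*,\cdot,v)$ exactly $m_*$ times. Hence the conditions defining a chain are first-order formulas in definable functions.

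By the chain rule, $\Gamma$ is a finite sum of products of derivatives of these maps, the matrices $S_j$ and $\phi_x$. So $\Gamma$ is definable and continuous on $\mathcal Y$. The function $J$ is definable because $J(u)=\phi(y_L(t_f))$ for $y\in\mathcal Y(u,0)$. By (O4), $J$ is $C^1$ on an open definable set $\mathcal U_0\subset\mathcal U$ of full measure.

Let $\theta$ be one of the $Nn_u$ coordinates of $u$, and let $\Gamma^\theta$ be the corresponding component of $\Gamma$. For $u\in\mathcal U_0$ put

$$E^\theta(u,\varepsilon)=\max_{y\in\mathcal Y(u,\varepsilon)}\big|\Gamma^\theta(u,y)-\partial_\theta J(u)\big|,\qquad E=\sum_\theta E^\theta.$$

These functions are definable. By (O2) there is a definable maximizer $y(u,\varepsilon)$ for $E^\theta$. For this maximizer let $\Delta=\phi(y_L(t_f))-J(u)$. Lemma 2.2 gives $|\Delta|\le C\varepsilon$.

Freeze $\varepsilon$ and the other coordinates of $u$. By (O3), the corresponding section of $\mathcal U_0$ consists of finitely many points and at most $N_*$ open intervals, where $N_*$ does not depend on the frozen variables. On each interval the type is constant, and $\Delta$, the times $t_j$ and all components of $\xi_j$ and $r_j$ are $C^1$ and monotone. There Lemma 2.1 gives

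$$E^\theta\le|\dot\Delta|+C\sum_{j<L}\big(|\dot r_j|+\varepsilon|\dot t_j|\big).$$

By monotonicity, the integrals over such an interval satisfy

$$\int|\dot\Delta|\,d\theta\le C\varepsilon,\qquad\int|\dot r_j|\,d\theta\le2n_x\varepsilon,\qquad\int|\dot t_j|\,d\theta\le t_f-t_0.$$

We sum over the intervals, integrate over the other coordinates and sum over $\theta$. The result is

$$\int_{\mathcal U_0}E(u,\varepsilon)\,du\le C\varepsilon,\qquad0\le\varepsilon\le\varepsilon_0. \tag{5.1}$$

For fixed $u\in\mathcal U_0$, (O3) shows that $E(u,\varepsilon)/\varepsilon$ is monotone for small $\varepsilon>0$. It therefore has a limit $c(u)\in[0,\infty]$ as $\varepsilon\to0$. Fatou's lemma and (5.1) give $\int c\,du\le C$, so $\{c=\infty\}$ is a definable null set.

Let $\mathcal Z$ be the closure of $(\mathcal U\setminus\mathcal U_0)\cup\{c=\infty\}$. By (O4) its dimension is less than $Nn_u$, and

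$$E(u,\varepsilon)=O(\varepsilon)\quad\text{as }\varepsilon\to0,\quad\text{for each fixed }u\in\mathcal U\setminus\mathcal Z. \tag{5.2}$$

We have arrived at the main result.

**Theorem 5.1.** *Assume (H1)–(H3) and let $s\ge2$. There are constants $C,h_0,M_0$, a closed subanalytic set $\mathcal Z\subset\mathcal U$ of dimension less than $Nn_u$, and measurable functions $\mathcal E_h$ on $\mathcal U\setminus\mathcal Z$ such that the following holds for $h\le h_0$.*

*(a) For every $u\in\mathcal U$ and every mesh with steps at most $h$ that contains the breakpoints, the Algorithm produces at most $M_0$ arcs and*

$$\sup_t|x_h(t)-x^u(t)|\le Ch^{2s-1}.$$

*(b) The function $J$ is $C^1$ on $\mathcal U\setminus\mathcal Z$. On this set, and for every such mesh, the discrete reduced gradient (3.6) of the Algorithm satisfies $|G-\nabla J(u)|\le\mathcal E_h(u)$, where*

$$\int_{\mathcal U\setminus\mathcal Z}\mathcal E_h(u)\,du\le Ch^{2s-1},\qquad\limsup_{h\to0}\frac{\mathcal E_h(u)}{h^{2s-1}}<\infty\ \text{ for every }u\notin\mathcal Z.$$

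*(c) For any fixed $M$, the error bounds in (a) and (b) hold, with $\varepsilon$ in place of $h^{2s-1}$, for all $\varepsilon$-runs with at most $M$ arcs and $h^{2s-1}\le\varepsilon\le\varepsilon_0$, however their transitions are located. Here $C$, $\varepsilon_0$, $\mathcal Z$ and the majorant depend on $M$.*

*Proof.* Part (a) is Proposition 4.2. In (c) we may assume $M\ge M_0$. After decreasing $\varepsilon_0$, Lemmas 3.2 and 2.2 give the state bound and

$$|G-\nabla J(u)|\le E(u,C\varepsilon)+C\varepsilon.$$

Now apply (5.1) and (5.2). Part (b) is the case $M=M_0$, $\varepsilon=Ch^{2s-1}$. ∎

The majorant $\mathcal E_h$ is the same for all meshes, so the mesh may depend on $u$ in any way. By Markov's inequality, the controls at which some mesh gives a gradient error above $\delta$ lie in a set of measure at most $Ch^{2s-1}/\delta$. The theorem applies equally to analytic endpoint constraint functions. Table 1 collects the orders.

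**Table 1.** Proven orders for trajectories with sliding arcs.

| Setting | State | Adjoint $\lambda_f$ | Reduced gradient |
|---|---|---|---|
| [15]: $s=3$, transversal entry, comparable steps | $5$ | $2$ | $2$ |
| Theorem 3.3 and Remark 4.3: smooth data, regular control | $2s-1$ | $2s-1$ after projection | $2s-1$ |
| Theorem 5.1: (H1)–(H3), no transversality | $2s-1$, uniformly in $u$ | not claimed | $2s-1$ in $L^1(\mathcal U)$ and at each $u\notin\mathcal Z$ |

## 6. Examples

Both examples can be solved in closed form. In both, $x\in\mathbb R^2$, $g(x)=x_2$, $N=1$ and (H1)–(H3) hold.

**Example 1.** This example shows that the order is exact. Let

$$f^1=(vx_1,1)^T,\quad f^2=(vx_1,-1)^T,\quad x_0=(1,0)^T,\quad[t_0,t_f]=[0,1],\quad U=[1,2],\quad\phi=x_1.$$

The whole trajectory slides and $J(v)=e^v$. On a uniform mesh, $G$ is the derivative in $v$ of $\mathcal R(hv)^{1/h}$, where the stability function $\mathcal R$ is the $(s-1,s)$ Padé approximant of the exponential. We have $\log\mathcal R(w)=w+c_*w^{2s}+O(w^{2s+1})$ with $c_*\neq0$. Therefore

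$$G-J'(v)=c_*h^{2s-1}(v^{2s}e^v)'+O(h^{2s}).$$

The exponent $2s-1$ cannot be increased, either pointwise or in the mean.

**Example 2.** This example concerns grazing. Let

$$f^1=(1,v-x_1)^T,\quad f^2=(1,-1)^T,\quad x_0=(0,-\tfrac12)^T,\quad[t_0,t_f]=[0,2],\quad U=[\tfrac12,\tfrac32],\quad\phi=x_2.$$

The arc of $f^1$ is $x_2(t)=(v-1)t-\frac12(t-1)^2$, and Radau IIA reproduces it exactly. Its maximum is $(v^2-1)/2$. For $v>1$ the true trajectory reaches $\Sigma$ and slides until $t=v$. Hence

$$J(v)=2v-\tfrac52\quad(v\le1),\qquad J(v)=-\tfrac12(2-v)^2\quad(v\ge1).$$

A computation that misses the sliding arc returns $G=2$, with an error greater than 1.

Suppose that transitions are detected only by sign changes of $g$ at mesh points, as in [15]. Take the uniform step $h=2/K$ with $K$ odd. At every mesh point $x_2\le2(v-1)-h^2/8$, so the sliding arc is missed whenever $1<v<1+h^2/16$. The $L^1$ error of the gradient is then at least $h^2/16$, whatever the value of $s$. Thus Theorem 5.1(b) is false for that detection rule.

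The Algorithm misses the sliding arc when $1<v<\sqrt{1+\eta^2}$, because $\omega_1\le\sqrt{v^2-1}$ wherever $g\ge0$ on the arc of $f^1$. So its gradients do not converge uniformly.

Finally, the arc of $f^1$ alone is an $\varepsilon$-run for $1<v\le\sqrt{1+2\varepsilon}$ and small $\varepsilon$. Any majorant in Theorem 5.1(c) therefore has $L^r$ norm at least a constant times $\varepsilon^{1/r}$. The $L^1$ norm in that statement cannot be replaced by an $L^r$ norm with $r>1$.

## 7. Conclusions

For analytic systems with bounded trajectories that satisfy Filippov's uniqueness condition, the discrete adjoint equations of the Radau IIA scheme yield reduced gradients of order $2s-1$, provided that transitions are located as in Section 4. The order holds in the mean over the controls and at each control outside a set of lower dimension. No assumption is needed on the angles of contact, the number of transitions or the ratios of step sizes. For three stages, the proven order rises from 2 to 5.

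The constants depend on the control grid and are not explicit. The analysis does not cover intersecting switching surfaces or points where both fields are tangent to the surface. For data that are only smooth, we have proved the order at regular controls only.
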